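# Hidden Symmetries and a Conditional Aldous–Hoover Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the conditional distribution of one infinite exchangeable array given another can be sampled by an equivariant function of the input and independent noise. Such functions are the large-size limits of permutation-equivariant stochastic networks. We prove a structure theorem: every exchangeable $d$-array has $d-1$ canonical compact groups, and the conditional law of its Aldous–Hoover variables is an iterated orbit law of those groups. Every output can be sampled equivariantly, exactly or approximately, if and only if all the groups are trivial. For an ergodic pair of graphs or matrices, a given output can be sampled exactly if and only if a homomorphism of compact groups has a stabilizer-preserving section. In every dimension, we characterize approximate sampling of a given output by finite labelling problems. These results identify the inputs on which mean-pooling networks are universal approximators of conditional distributions and, for matrices, the number of anchor vertices needed on the others.

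## 1. Introduction

A network for sets, graphs or tensors is usually expected to work at many input sizes with one set of weights. When the network is generative, its target is a conditional distribution that respects relabelling of the vertices. Bloem-Reddy and Teh (2020) connected this probabilistic symmetry to functional symmetry. For compact groups they obtained representations $Y=f(\eta,X)$, with $f$ equivariant and $\eta$ independent of $X$.

Their theorems for permutations concern a fixed size $n$, and give a different function for each $n$. Their detailed representations also assume that the output entries are conditionally independent. They discuss both restrictions, and they leave universal approximation of distributions open.

When there is no input, the Aldous–Hoover theorem removes both restrictions: one function of independent noise generates an exchangeable array at all sizes. The conditional version of that statement is the following question.

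> *If $(X,Y)$ is an exchangeable pair of infinite arrays, is $Y$ an equivariant function of $X$ and independent noise?*

The answer is yes for sequences and no for graphs. We identify the obstruction in every dimension. It consists of compact groups that act on the latent variables of $X$ and leave the data unchanged.

*Outline.* Section 2 defines the problem, and Section 3 proves a sufficiency property of latent variables. Section 4 states the results for arrays of any dimension. Section 5 treats matrices and graphs, and Section 6 draws consequences for networks. The longer proofs are in the appendices.

### 1.1. Symmetry in Deep Learning

At a fixed size, noise that is permuted along with the input suffices to represent every equivariant conditional distribution (Lawrence et al., 2025; see also Cornish, 2024). Random vertex features similarly make graph networks universal at bounded size (Abboud et al., 2021).

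A separate literature studies networks whose outputs converge as the graph grows (Ruiz et al., 2020; Cai and Wang, 2022). Keriven et al. (2021) prove universality results for deterministic functions on classes of random graph models. Our results describe which conditional distributions survive the requirement of convergence.

### 1.2. Symmetry in Probability and Statistics

The representation of exchangeable arrays is due to Aldous (1981) and Hoover (1979); Kallenberg (2005, Ch. 7) gives a full account. Hoover's equivalence theorem describes when two functions represent the same law, and it answers our question when the input is itself i.i.d. noise.

Austin and Tao (2010) represent local kernels that are defined on all input hypergraphs. Ackerman (2015) and Crane and Towsner (2018) represent arrays that are invariant under the automorphisms of a fixed structure, under amalgamation hypotheses. Our input is an arbitrary exchangeable array, and we make no locality assumption on the conditional distribution.

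For graphs, reduced latent models are unique (Borgs et al., 2010) and have compact automorphism groups (Vershik and Haböck, 2007; Lovász and Szegedy, 2015). These results are the closest precedent for our structure theorem, and contain the substance of its case $d=2$. The idea of obtaining a compact group from two conditionally independent copies goes back to Veech (1982).

### 1.3. Overview of Main Results

*Hidden symmetry groups.* Write $X$ as a function of independent variables $\xi_S$ attached to finite sets $S$. Reveal $X$ and all variables with $|S|<k$. Theorem 5 shows that the remaining uncertainty about the variables with $|S|=k$ has two parts: a Haar-distributed element of a compact group $\mathcal G_k$, and independent noise at each $S$. The groups do not depend on the representation.

*Universality.* Every output is an equivariant function of $X$ and noise if and only if all $\mathcal G_k$ are trivial. Allowing approximation does not change this condition (Theorem 6).

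*A single output.* For matrices, exact sampling is equivalent to lifting the group of $X$ to the group of $(X,Y)$ without shrinking stabilizers (Theorem 9). For example, relative rotations cannot be converted to consistent relative quaternions, because $SU(2)\to SO(3)$ does not split. In any dimension, approximate sampling is equivalent to the solvability of a family of finite labelling problems (Theorem 7).

*Contributions.* To our knowledge, Theorems 5, 6, 7 and 9 are new, apart from the special cases credited above. The tools are classical: the box-norm argument (Host and Kra, 2005; Gowers, 2007) and the Jacobs–de Leeuw–Glicksberg theorem.

### 1.4. Technicalities and Notation

Random variables take values in standard Borel spaces, and $\sigma$-fields are completed. Whenever limits are taken, entries lie in a cube $[0,1]^p$ with $p\le\infty$.

An *array* $X=(X_{\mathbf i})$ is indexed by finite tuples of distinct positive integers. It is a *$d$-array* if the entries at tuples longer than $d$ are constant. Finitely supported permutations act by relabelling, and $X$ is *exchangeable* if they preserve its law. A function between arrays is *equivariant* if it commutes almost surely with each of them. We write $X|_S$ for the entries with indices in $S$, and $X|_{\mathbf i}$ for the same entries relabelled in the order of a tuple $\mathbf i$ that lists $S$.

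A *U-array* is a family $\xi=(\xi_S)$ of i.i.d. uniform variables indexed by the finite subsets of $\mathbb N$, including $\emptyset$. A countable collection of independent U-arrays is regarded as one U-array. We write $\xi^k=(\xi_S)_{|S|=k}$, and define $\xi^{<k}$, $\xi^{\le k}$ and $\xi^{>k}$ similarly.

The Aldous–Hoover theorem (Kallenberg, 2005, Thm. 7.22) says that every exchangeable array satisfies $X_{\mathbf i}=F(\xi|_{\mathbf i})$ for some measurable $F$ and some U-array $\xi$, on an extension of the probability space. We then say that $\xi$ *represents* $X$.

## 2. Functional and Probabilistic Symmetries of Infinite Arrays

Fix an exchangeable input $X$. An *output* is an array $Y$ such that $(X,Y)$ is exchangeable. Equivalently, $P_{Y|X}$ is equivariant.

**Definition 1.** An output $Y$ is *representable* if
$$(X,Y)\overset d=(X,f(\eta,X)),$$
where $\eta$ is a U-array independent of $X$ and $f$ is jointly equivariant in its two arguments. It is *approximable* if there are representable outputs $Y^{(l)}$ such that
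$$\mathbb E[g(X)\psi(Y^{(l)})]\to\mathbb E[g(X)\psi(Y)]$$
for all bounded measurable $g$ and all continuous $\psi$.

Any other exchangeable noise array is a function of a U-array, so allowing it would give nothing more.

Let $\mathcal I_S=\mathcal I_S(X)$ consist of the events in $\sigma(X)$ that are invariant under all permutations fixing $S$ pointwise. For a graph, $\mathcal I_S$ is generated by the subgraph densities rooted at $S$. The following facts are standard.

**Lemma 2.** *Let $\xi$ represent $X$, and let $\eta$ be an independent U-array.*

1. *$\mathcal I_S=\sigma(X)\cap\sigma(\xi|_S)$. For $g\in L^2(\sigma(X))$, the conditional expectations of $g$ given $\xi|_S$ and given $\mathcal I_S$ agree. They lie in the closed convex hull of the translates of $g$ by permutations fixing $S$.*
2. *$\mathcal I_S(X,\eta)=\mathcal I_S\vee\sigma(\eta|_S)$.*

*Proof.* Suppose that $g$ depends on finitely many coordinates of $\xi$. Take translates that move its vertices outside $S$ to disjoint sets. These are i.i.d. given $\xi|_S$, so their averages converge to the conditional expectation. By density, the convex hull statement holds for every square-integrable function of $\xi$.

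Hence the invariant functions of $\xi$ are the functions of $\xi|_S$, and conditioning on $\xi|_S$ preserves $X$-measurability. This proves the first part. For the second, apply the first to $(X,\eta)$ and to products $g(X)h(\eta)$. ∎

For each $k$, choose a $[0,1]$-valued generator of $\mathcal I_{[k]}$ and transport it to all $k$-tuples by permutations. We call the resulting array $Z$ the *type array*. It generates $\sigma(X)$, and it plays the role of the augmented canonical forms of Bloem-Reddy and Teh. By Lemma 2, the equivariant functions of $(\eta,X)$ are exactly those of the form
$$Y_{\mathbf i}=y(Z_{\mathbf i},\eta|_{\mathbf i}).\tag{1}$$

Two examples will be revisited in Section 5.

**Example 1 (Two communities).** Let $\theta_i$ be i.i.d. uniform signs. Join $i$ and $j$ with probability $\alpha$ if $\theta_i=\theta_j$, and with probability $\beta\ne\alpha$ otherwise. The input is the graph and the output is $\theta$.

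**Example 2 (Relative poses).** Let $q:\tilde K\to K$ be a continuous surjective homomorphism of compact metrizable groups. Draw $g_i$ independently from Haar measure on $\tilde K$, and put
$$Y_{ij}=g_i^{-1}g_j,\qquad X_{ij}=q(Y_{ij}).$$
To sample $Y$ given $X$, take any consistent lift $y$ and return $n_i^{-1}y_{ij}n_j$, with $n_i$ i.i.d. Haar on $\ker q$. Thus the conditional law of $Y|_S$ depends only on $X|_S$, and the outputs on disjoint vertex sets are conditionally independent. Even so, $Y$ need not be approximable.

## 3. Sufficiency for the Latent Variables

Let $\xi$ represent $X$. For a finite nonempty set $S$, define
$$E_S=\mathbb E[\,\cdot\mid \xi_J:J\not\supseteq S],\qquad \mathcal R_S=\bigvee_{T\not\supseteq S}\mathcal I_T .$$
Although $E_S$ conditions on unobserved variables, its action on functions of $X$ can be computed from $X$.

**Lemma 3.** *For every $g\in L^2(\sigma(X))$, we have $E_Sg=\mathbb E[g\mid\mathcal R_S]$.*

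*Proof.* Since $\mathcal R_S\subseteq\sigma(\xi_J:J\not\supseteq S)$, it suffices to show that $E_Sg$ is $\mathcal R_S$-measurable. By density, assume that $g$ is bounded and $\mathcal I_{S\cup A}$-measurable, with $A$ finite and disjoint from $S$. Put
$$\mathcal D=\mathcal R_S\cap\mathcal I_{S\cup A},\qquad h=g-\mathbb E[g\mid\mathcal D].$$

Write $S=\{s_1,\dots,s_k\}$ and choose new vertices $s_1',\dots,s_k'$. For $\omega\subseteq[k]$, let $h_\omega$ be the translate of $h$ that exchanges $s_j$ and $s_j'$ for each $j\in\omega$. The product $H=\prod_{\omega\ne\emptyset}h_\omega$ is $\mathcal R_S$-measurable. Permutations fixing $S\cup A$ preserve $\mathcal R_S$, so Lemma 2 shows that $\mathbb E[H\mid\mathcal I_{S\cup A}]$ is $\mathcal D$-measurable. Therefore $\mathbb E[hH]=0$.

Let $b_j$ be a function of $\xi|_{(S\cup A)\setminus\{s_j\}}$ with $|b_j|\le1$. Then
$$\big|\mathbb E[h\,b_1\cdots b_k]\big|^{2^k}\le\mathbb E[hH]=0 .$$
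This follows from $k$ applications of the Cauchy–Schwarz inequality. At step $j$, condition on the coordinates whose index omits $s_j$ and discard the copies of $b_j$. Then write the squared conditional expectation using a second copy of the integrand, with $s_j'$ in place of $s_j$.

The products $b_1\cdots b_k$ span a dense subspace of the functions of $(\xi_J:J\subseteq S\cup A,\ J\not\supseteq S)$. Since $E_Sh$ is such a function, it vanishes. Thus $E_Sg=\mathbb E[g\mid\mathcal D]$. ∎

For matrices, Lemma 3 is closely related to the results of Hoover (1982) on the shell $\sigma$-field.

**Corollary 4.** *The random measure $M_k=P(X\in\cdot\mid\xi^{\le k})$ is a function of $X$, and*
$$P(\xi^k\in\cdot\mid X,\xi^{<k})=P(\xi^k\in\cdot\mid M_k,\xi^{<k}).$$

*Proof.* Conditioning on $\xi^{\le k}$ is the strong limit of finite products of the operators $E_S$ with $|S|=k+1$. Each of these preserves $X$-measurability, which gives the first claim. The second follows because $X$ and $\xi^{\le k}$ are conditionally independent given $M_k$. ∎

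## 4. Functional Representations in Every Dimension

### 4.1. Hidden Symmetry Groups

**Theorem 5.** *Let $\xi$ represent $X$, and let $k\ge0$. For almost every value of $\xi^{<k}$ there are a compact metrizable group $\mathcal G_k$ and, for each $k$-set $S$, a statistic $\theta_S=\theta_S(\xi_S)$ with values in a compact metric space $\Theta_S$. The group acts continuously on each $\Theta_S$ and preserves the law of $\theta_S$. These objects can be chosen so that the following hold.*

1. *Let $\lambda_S(\cdot\mid t)$ be the law of a uniform variable $u$ given $\theta_S(u)=t$, and let $dg$ be normalized Haar measure. Almost surely,*
$$P(\xi^k\in\cdot\mid X,\xi^{<k})=\int_{\mathcal G_k}\ \bigotimes_{|S|=k}\lambda_S(\,\cdot\mid g\cdot\theta_S)\,dg .\tag{2}$$
2. *$\mathcal G_k$ is almost surely trivial if and only if the variables $\xi_S$, $|S|=k$, are conditionally independent given $(X,\xi^{<k})$. For a $d$-array, this holds whenever $k=0$ or $k\ge d$.*
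3. *Two representations of $X$, coupled exchangeably, give almost surely isomorphic groups and measure-preserving actions.*

The proof is in Appendix A. We call the $\mathcal G_k$ the *hidden symmetry groups* of $X$. Given the lower levels, $X$ reveals a maximal invariant of $(\theta_S)$ under $\mathcal G_k$, and nothing else about $\xi^k$.

Theorem 5 gives a general form for $P_{Y|X}$. Choose $\xi$ to represent the pair $(X,Y)$, draw its levels successively from (2), and read off $Y$. For a $d$-array input, this uses independent noise and at most $d-1$ draws from orbit laws. No conditional independence assumption on $Y$ is needed.

**Example 3 (Parities).** Put i.i.d. uniform signs on the $k$-sets. For $|T|=k+1$, let $X_T$ be the product of the signs inside $T$. Given $X$, the signs are uniform on a coset of the group of sign patterns whose products all equal $1$. For $k=2$ this is the group of Seidel switchings.

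Each sign is conditionally uniform, but the signs are not conditionally independent. Hence $\mathcal G_k$ is nontrivial, while all the other groups are trivial. Stacking independent examples gives a $d$-array for which all $d-1$ groups are nontrivial.

### 4.2. Inputs for Which Every Output Is Representable

Write $\mathcal I_{<S}=\bigvee_{T\subsetneq S}\mathcal I_T$.

**Theorem 6.** *For an exchangeable array $X$, the following are equivalent.*

1. *Every output is representable.*
2. *Every output is approximable.*
3. *For every finite nonempty $S$, the $\sigma$-fields $\mathcal I_S$ and $\mathcal R_S$ are conditionally independent given $\mathcal I_{<S}$.*
4. *All hidden symmetry groups of $X$ are almost surely trivial.*

Condition 3 does not mention latent variables. It resembles the higher amalgamation conditions of model theory, whose failure is also described by groups (Hrushovski, 2012).

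*Proof.* Clearly 1 implies 2.

*2 implies 3.* Let $\xi$ represent $X$, and take $Y=\xi$. Let $g$ be bounded and $\mathcal I_S$-measurable, with $\mathbb E[g\mid\mathcal I_{<S}]=0$. Let $\psi$ be a continuous function of the output entries on proper subsets of $S$.

If $Y'$ is representable, then (1) shows that $\psi(Y')$ is measurable for $\mathcal I_{<S}\vee\sigma(\eta)$. Hence $\mathbb E[g\,\psi(Y')]=0$. Passing to the limit gives $\mathbb E[g\,\psi(\xi)]=0$, so $E_Sg=0$. By Lemma 3, $\mathbb E[g\mid\mathcal R_S]=0$, as required.

*3 implies 4.* Let $Z_S$ collect the entries of the type array at the orderings of $S$. Given $\xi^{<l}$, the pairs $(\xi_S,Z_S)$ with $|S|=l$ are independent. By Lemma 3 and condition 3, the conditional law of each such $Z_S$ depends only on $Z^{<l}$.

Applying this for $l=k+1,k+2,\dots$ shows that $Z^{>k}$ and $\xi^{\le k}$ are conditionally independent given $Z^{\le k}$. The law of $\xi^k$ given $(X,\xi^{<k})$ is therefore its law given $(Z^k,\xi^{<k})$. That law is a product measure, so $\mathcal G_k$ is trivial by Theorem 5.

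*4 implies 1.* Let $\xi$ represent $(X,Y)$. By parts 2 and 3 of Theorem 5, the coordinates of $\xi^k$ are independent given $(X,\xi^{<k})$. Let $F_S(\cdot\mid X,\xi^{<k})$ be their conditional distribution functions. These are almost surely unique, so they form an equivariant family. Define recursively
$$\hat\xi_S=F_S^{-1}\big(\eta_S\mid X,\hat\xi^{<|S|}\big).$$
Then $\hat\xi$ is an equivariant function of $(\eta,X)$, and $(X,\hat\xi)\overset d=(X,\xi)$. Apply to $\hat\xi$ the function that produces $Y$ from $\xi$. ∎

### 4.3. A Criterion for a Single Output

In this subsection, entries at the empty tuple are copied to the vertices and then omitted.

An *instance of order $n$* is a $[0,1]$-valued array $z$ on a finite vertex set, together with a probability distribution $w$ on the $n$-subsets of that set. Its *local law* is the law of $z|_{\mathbf i}$, where $\mathbf i$ lists a $w$-random subset in uniformly random order. A *labelling* is any array $y$ of output values on the same vertices, possibly random. The local law of $(z,y)$ is defined in the same way. Distances between laws are Prokhorov distances for the maximum metric over entries.

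**Theorem 7.** *An output $Y$ is approximable if and only if, for every $n$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Every instance of order $n$ whose local law is within $\delta$ of the law of $Z|_{[n]}$ has a labelling whose joint local law is within $\varepsilon$ of the law of $(Z,Y)|_{[n]}$.*

The labelling may depend on the whole instance, and it need not respect any symmetry. The theorem says that the existence of such labellings already produces an equivariant sampler. It is analogous to the correspondence between integrality gaps and rounding schemes (Raghavendra and Steurer, 2009). The proof is in Appendix B.

## 5. Learning from Exchangeable Matrices and Graphs

Let $X=(X_{ij})_{i\ne j}$ be an ergodic exchangeable matrix. Vertex features may be included by copying them to the incident edges.

A *model* of $X$ is a standard probability space $(\Theta,\mu)$ with a kernel $W$ that generates $X$ as follows. The positions $\theta_i$ are i.i.d. with law $\mu$. Given the positions, the pairs $(X_{ij},X_{ji})$ are independent with laws $W(\theta_i,\theta_j)$.

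The model is *reduced* if $a\mapsto W(a,\cdot)$ is injective off a null set, where functions equal almost everywhere are identified. Every model has a reduced quotient. For a reduced model, let $K$ be the group of measure-preserving automorphisms of $\Theta$ that preserve $W$. It is compact, and we realize it as acting continuously on a compact metric space $\Theta$. These facts and the next lemma are known in substance for graphs; Appendix C includes proofs.

**Lemma 8.** *The reduced model is unique up to isomorphism. A function of $(\theta_i)_{i\ge1}$ is $X$-measurable if and only if it is invariant under the diagonal action of $K$. Moreover, $\mathcal G_1\cong K$.*

Now let $(X,Y)$ be an ergodic exchangeable pair of matrices, with reduced model $(\tilde\Theta,\tilde W)$ and group $\tilde K$. Reducing the $X$-marginal of $\tilde W$ gives a map $\pi:\tilde\Theta\to\Theta$.

**Theorem 9.** *$Y$ is representable if and only if there is a continuous homomorphism $s:K\to\tilde K$ such that:*

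1. *$\pi\circ s(k)=k\circ\pi$ almost everywhere, for each $k\in K$;*
2. *for almost every $\tilde a\in\tilde\Theta$, every $k$ that fixes $\pi(\tilde a)$ satisfies $s(k)\tilde a=\tilde a$.*

The proof, in Appendix C, reduces the problem for the infinite symmetric group to equivariant noise outsourcing for the compact group $K$. The criterion can fail in three ways.

*Symmetries may not lift.* In Example 1, $K=\mathbb Z_2$ and $\tilde K$ is trivial.

*The lifts may admit no homomorphic choice.* In Example 2, the latent spaces are the groups $K$ and $\tilde K$, which act on themselves freely by left translation. So $Y$ is representable if and only if $q$ has a continuous homomorphic section. There is none for $\mathbb Z_4\to\mathbb Z_2$ or for $SU(2)\to SO(3)$.

*Stabilizers may shrink.* Let $v_i$ be uniform on the unit sphere in $\mathbb R^3$, and put $Y_{ij}=\langle v_i,v_j\rangle$ and $X_{ij}=|Y_{ij}|$. Then $\Theta$ is the projective plane, $K=SO(3)$ and $\tilde K=O(3)$. The only section is the inclusion. It violates condition 2, since a half-turn can fix a line while reversing its unit vectors.

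The second failure has a small finite witness.

**Proposition 10.** *In Example 2, suppose that $K$ has an element $t$ of order two with no lift of order two. Then every representable output fails to be a consistent lift of $X$ on the vertices $1,2,3$ with probability at least $1/10$.*

*Proof.* By Lemmas 2 and 8, $\mathcal I_{\{i,j\}}=\sigma(X_{ij})$. A representable output therefore has the form $y(X_{ij},\eta|_{(i,j)})$, and this rule can be applied to any $K$-labelled graph.

Take the triangulation of the projective plane with six vertices and ten triangles. Let $c_{ij}\in\{0,1\}$ be a cocycle that is not a coboundary. Put $x_{ij}=\theta_i^{-1}t^{c_{ij}}\theta_j$, with $\theta_i$ i.i.d. Haar on $K$. On each triangle, $x$ has the law of $X|_{[3]}$.

Suppose that the rule gave a consistent lift on all ten triangles. Its holonomy would be a homomorphism from the fundamental group $\mathbb Z_2$ to $\tilde K$, sending the generator to a lift of a conjugate of $t$. This is impossible. So some triangle always fails, and all ten have the same failure probability. ∎

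When $\ker q$ is finite, rounding each output entry to the nearest lift shows that $Y$ is not approximable either.

## 6. Practical Implications and Considerations

### 6.1. Choosing a Pooling Function

Let $f_n$ be equivariant under permutations of $[n]$. Call the sequence $(f_n)$ *convergent* if each entry of $f_n(\eta|_{[n]},X|_{[n]})$ converges in probability.

A *mean-pooling network* starts from the features $(\eta|_{\mathbf i},X|_{\mathbf i})$ on tuples of bounded length. It then applies finitely many layers, which do not depend on $n$. A layer either applies a continuous function to the features of a tuple and its ordered subtuples, or averages a feature over its last index.

A network with *$m$ anchors* first selects $m$ ordered vertices uniformly at random, for instance by sorting extra noise. Each tuple of other vertices then sees the input on its own vertices together with the anchors. Related devices are used by You et al. (2019). The selected vertices keep changing as $n$ grows, so the limit of an anchored network is taken in distribution.

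A class of networks is *universal for $X$* if its limits approximate every output.

**Theorem 11.** *Let $X$ be an exchangeable array.*

1. *The limit of every convergent sequence is representable.*
2. *Mean-pooling networks are convergent, and their limits approximate exactly the approximable outputs. They are universal for $X$ if and only if all hidden symmetry groups of $X$ are trivial.*
3. *Mean-pooling networks with arbitrarily many anchors are universal for every $X$.*

When a hidden group is nontrivial, no change of depth, tensor order or pooling function can give universality while retaining convergence in probability.

### 6.2. Choosing the Number of Anchors

**Proposition 12.** *Let $X$ be an ergodic matrix. Mean-pooling networks with $m$ anchors are universal for $X$ if and only if the subgroup of $K$ fixing $m$ independent $\mu$-distributed points is almost surely trivial.*

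For the Gram matrix of uniform unit vectors in $\mathbb R^p$, we have $K=O(p)$. Exactly $p$ anchors are therefore needed. Both results of this section are proved in Appendix D.

## 7. Discussion

At a fixed size, noise can break every permutation symmetry of the input. A sampler that converges as the size grows must also respect the symmetries of the latent model. These form compact groups in every dimension, so orbit laws and maximal invariants remain the appropriate tools for infinite arrays.

### 7.1. Open Questions

*Exact sampling in higher dimensions.* Our exact criterion for a single output covers ergodic pairs of matrices. In higher dimensions, Theorem 7 characterizes only approximate sampling. An exact criterion would have to describe how the groups at different levels interact.

*Rates.* Theorem 11 gives no rate in the number of anchors or in the network size. It would be useful to bound both in terms of the hidden groups.

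## Appendix A. Proof of Theorem 5

We use two standard results.

**(JdLG)** Let $\mathcal M$ be a semigroup of contractions of a Hilbert space that is compact in the weak operator topology. Then $\mathcal M$ contains an orthogonal projection $e$ that commutes with $\mathcal M$, such that $e\mathcal M$ is a compact topological group with identity $e$. This group is the smallest ideal of $\mathcal M$ (Eisner et al., 2015, Ch. 16).

**(Point realization)** A continuous action of a compact metrizable group on the measure algebra of a standard probability space is isomorphic to a continuous measure-preserving action on a compact metric space (Mackey, 1962; Varadarajan, 1963).

We identify a coupling of two uniform variables with its Markov operator on $L^2[0,1]$. These operators form a weakly compact semigroup. Its idempotents are the conditional expectations, and Markov operators with Markov inverses are measure algebra isomorphisms (Eisner et al., 2015, Ch. 13).

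*Step 1: a compact semigroup.* Let $I$ be the collection of $k$-sets. Write $w=\xi^{<k}$ and $M_k=M(w,\xi^k)$. Let $\mathcal B_w$ be the $\sigma$-field on $[0,1]^I$ generated by $M(w,\cdot)$, and let $Q_w$ be conditional expectation given $\mathcal B_w$. By Corollary 4, $Q_w$ describes the left side of (2).

Let $\mathcal M_w$ be the set of operators $\bigotimes_{S\in I}P_S$, with every $P_S$ Markov, that fix all of $L^2(\mathcal B_w)$. The map $(P_S)\mapsto\bigotimes P_S$ is weakly continuous, as one checks on product functions. Thus $\mathcal M_w$ is a weakly compact semigroup of contractions.

*Step 2: $Q_w$ is an average of elements of $\mathcal M_w$.* Let $\xi'^k$ be a conditionally independent copy of $\xi^k$ given $(w,M_k)$. The conditioning $\sigma$-field is preserved by permutations, so $(w,\xi^k,\xi'^k)$ is an exchangeable array. Let $\zeta$ represent it.

The variables $\zeta^{<k}$ determine $w$. Given them, the pairs $(\xi_S,\xi'_S)$, $S\in I$, are independent. Call their conditional laws $P_S$.

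Both marginals of $P_S$ are uniform. This is clear for $k=0$. For $k\ge1$, apply Lemma 3 to the array $(w,\xi^k)$, represented by $\zeta$. For that array $\xi_S$ is independent of $\mathcal R_S$, and hence of $\zeta^{<k}$. The same argument applies to $\xi'_S$.

Since $M(w,\xi^k)=M(w,\xi'^k)$ almost surely, we have $\bigotimes P_S\in\mathcal M_w$ almost surely. Averaging over $\zeta^{<k}$ given $w$ recovers the conditional law of $(\xi^k,\xi'^k)$, whose operator is $Q_w$. Consequently, for almost every $w$, the common fixed space of $\mathcal M_w$ is exactly $L^2(\mathcal B_w)$.

*Step 3: the group.* Apply (JdLG), and put $\mathcal G_k=e\mathcal M_w$. If $\phi$ is fixed by $\mathcal G_k$, then $P\phi=Pe\phi=\phi$ for every $P\in\mathcal M_w$. So the group and the semigroup have the same fixed space, and
$$Q_w=\int_{\mathcal G_k}g\,dg.\tag{3}$$

Write $e=\bigotimes e_S$. Each $e_S$ is conditional expectation given a $\sigma$-field $\mathcal T_S$ on $[0,1]$. The $S$-coordinates of the elements of $\mathcal G_k$ act continuously by automorphisms of the measure algebra of $\mathcal T_S$. Point realization supplies $\Theta_S$ and a statistic $\theta_S$ generating $\mathcal T_S$. Since $g=ge$, equation (3) becomes (2).

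*Step 4: triviality.* If $\mathcal G_k$ is trivial, then (2) is a product measure.

Conversely, assume conditional independence. The variable $\mathbb E[\phi(\xi_S)\mid X,\xi^{<k}]$ is invariant under permutations fixing $S$, so it is a function of $\xi|_S$. Hence $Q_w$ is a tensor product of Markov operators, and $Q_w\in\mathcal M_w$. We have $gQ_w=Q_w$ for every $g\in\mathcal G_k$. Taking $g=e$ shows that $Q_w\in\mathcal G_k$, and cancellation shows that the group is trivial.

For $k=0$ there is only one coordinate. For a $d$-array and $k\ge d$, each entry of $X$ depends on at most one coordinate of $\xi^k$ once $w$ is fixed. Conditional independence holds in both cases.

*Step 5: independence of the representation.* Two exchangeably coupled representations are both represented by a single U-array $\zeta$. It therefore suffices to compare $\xi$ with a U-array $\zeta$ that represents it.

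As in Step 2, $\xi^l$ is independent of $\zeta^{<l}$ for every $l$. Hence $\xi^{>k}$ is independent of $\zeta^{\le k}$, and the two representations have the same $M_k$.

Fix a typical value $v$ of $\zeta^{<k}$, and let $w$ be the corresponding value of $\xi^{<k}$. Then $\xi_S=\phi_S(\zeta_S)$ for measure-preserving maps $\phi_S$, and $\mathcal B_v$ is the pullback of $\mathcal B_w$ under $\prod\phi_S$.

The projection $p=\bigotimes\mathbb E[\,\cdot\mid\phi_S]$ belongs to $\mathcal M_v$, and pullback identifies $\mathcal M_w$ with $p\mathcal M_vp$. Let $e$ be the identity of the smallest ideal of $\mathcal M_v$. Then $ep$ is an idempotent of that group, so $ep=pe=e$. The group therefore lies in $p\mathcal M_vp$, where it is again the smallest ideal. This identifies the two groups and their actions. ∎

## Appendix B. Proof of Theorem 7

The law of $Z$ is fixed and $\sigma(Z)=\sigma(X)$. By $L^1$ approximation of test functions, the convergence in Definition 1 is therefore equivalent to convergence in distribution of $(Z,Y^{(l)})$.

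*Necessity.* Choose a rule (1) whose joint law with $Z$ on $[n]$ is within $\varepsilon/3$ of the target. Approximate the rule in $L^1$ by a continuous one, at a further cost of $\varepsilon/3$. Apply this rule to an instance, using independent noise. The resulting joint local law depends continuously on the local law of the instance. This supplies $\delta$.

*Sufficiency.* Fix $n$ and $\varepsilon$, and take the corresponding $\delta\le\varepsilon$. Round the entries of $Z$ to a finite grid of mesh less than $\delta/2$, obtaining $\bar Z$. Let $p$ be the probability mass function of $\bar Z|_{[n]}$.

Let $R$ have i.i.d. entries, uniform on the grid, at all nonempty tuples of length at most $n$. Fix a realization $r$ whose empirical subarray laws converge to those of $R$. On $[N]$, consider the instance $r|_{[N]}$ with weights
$$w(S)\propto p(r|_S).$$
These weights are well defined because $p$ is permutation invariant. The local law tends to $p$ as $N\to\infty$. So for all large $N$ there is a labelling $y^N$ with error at most $\varepsilon$.

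Relabel $(r|_{[N]},y^N)$ by a uniform permutation and take a subsequential limit in distribution. This gives an exchangeable pair $(R,Y')$. The law of $(R,Y')|_{[n]}$, reweighted in proportion to $p(R|_{[n]})$, is within $\varepsilon$ of the target.

The proof of Lemma 2 gives $\mathcal I_S(R)=\sigma(R|_S)$, so $R$ satisfies condition 3 of Theorem 6. We may therefore write
$$Y'_{\mathbf i}=y(R|_{\mathbf i},\eta|_{\mathbf i}),$$
with $\eta$ independent of $R$. The reweighting changes the law of $R|_{[n]}$ to $p$ and leaves $\eta$ independent of it.

It follows that the representable output $\hat Y_{\mathbf i}=y(\bar Z|_{\mathbf i},\eta|_{\mathbf i})$ has exactly the reweighted joint law with $\bar Z$ on $[n]$. Its joint law with $Z$ is then within $2\varepsilon$ of the target. Let $n\to\infty$ and $\varepsilon\to0$. ∎

## Appendix C. Proofs for Section 5

*Reduced models.* Take a countable measure-determining family of bounded functions $\phi$ of $(X_{12},X_{21})$, closed under exchanging the two arguments. Let $T_\phi$ be the Hilbert–Schmidt operator with kernel $\int\phi\,dW(a,b)$.

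The ranges of these operators generate the same $\sigma$-field $\mathcal T$ as the map $a\mapsto W(a,\cdot)$. The family is closed under adjoints, so $W$ is $\mathcal T\otimes\mathcal T$-measurable. Passing to $\mathcal T$ gives the reduced quotient, and automorphisms descend to it.

In a reduced model, $K$ preserves the eigenspaces of each $T_\phi T_\phi^*$. Those with nonzero eigenvalue are finite-dimensional, and together they generate the $\sigma$-field. Hence $K$ is compact in the strong operator topology. After point realization, averaging over $K$ makes $W$ invariant everywhere.

A model gives a representation $\xi$ in which $\theta_i$ is a function of $\xi_{\{i\}}$. In it, the law of $X$ given $\xi^{\le1}$ depends only on $\theta$. We use this representation below.

### C.1. Proof of Lemma 8

By Lemma 3, every model satisfies
$$W(\theta_1,\theta_2)=P\big((X_{12},X_{21})\in\cdot\mid\mathcal R_{\{1,2\}}\big).\tag{4}$$

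We first record an observation about two reduced models $W$ and $W'$. Let $P_1,P_2$ be couplings of their position laws. Suppose that $W(a,b)=W'(a',b')$ almost surely when $(a,a')\sim P_1$ and $(b,b')\sim P_2$ are independent. Then $W'(a',\cdot)$ is obtained from $W(a,\cdot)$ by the Markov operator of $P_2$, and conversely by its adjoint. Since both models are reduced, $P_1$ is the graph of a bijection determined by $P_2$.

Now couple the positions $\theta$ and $\theta'$ conditionally independently given $X$. By de Finetti's theorem, the pairs $(\theta_i,\theta_i')$ are conditionally i.i.d. from a random coupling $P$ of the position laws. By (4), the observation applies with $P_1=P_2=P$. Thus $\theta_i'=\kappa\theta_i$ for a random isomorphism $\kappa$. This proves uniqueness.

Taking the two models equal shows that a $K$-invariant function has the same value on two conditionally independent copies of $\theta$. It is therefore $X$-measurable. The converse follows from $(X,k\theta)\overset d=(X,\theta)$.

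Finally, $M_1$ generates the same $\sigma$-field as $(W(\theta_i,\theta_j))_{i\ne j}$. Apply the observation to an element $\bigotimes P_i$ of the semigroup in Appendix A. Comparing any two indices with a third shows that all $P_i$ induce one element of $K$. Every element of $K$ arises in this way. Multiplying the semigroup by conditional expectation given $\theta$ thus produces an ideal that is a group isomorphic to $K$. This ideal is $\mathcal G_1$. ∎

### C.2. Proof of Theorem 9

Suppose that a map $b$ between $K$-spaces is equivariant almost everywhere for each $k$. Then it has a strictly equivariant version on an invariant set of full measure: take the essential value of $k\mapsto k^{-1}b(ka)$. We use such versions throughout.

*Necessity.* Let $Y=f(\eta,X)$. By ergodicity, we may fix a typical value of $\eta_\emptyset$ without changing the law of $(X,Y)$. By (1), the entries of $(X,Y)$ on different unordered pairs are independent given $(\xi^1,\eta^1)$. Let $V$ be their conditional law on $\{1,2\}$. It depends only on the variables at the vertices $1$ and $2$.

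Apply Lemma 3 to the array $(X,\eta)$, represented by $(\xi,\eta)$. It shows that $V$ is $(X,\eta)$-measurable. Since $X$ is independent of $\xi^1$ given $\theta$, the kernel $V$ depends on $\xi^1$ only through $(\theta_1,\theta_2)$. By Lemma 8 it is $K$-invariant.

Thus $([0,1]\times\Theta,V)$ is a model of $(X,Y)$, and $K$ acts on it by automorphisms through the second coordinate. Reduce this model and identify the quotient with $\tilde\Theta$. We obtain a measure-preserving map $b:[0,1]\times\Theta\to\tilde\Theta$ and a homomorphism $s:K\to\tilde K$ with
$$b(u,ka)=s(k)\,b(u,a).\tag{5}$$
The homomorphism is continuous, because it restricts a continuous unitary representation to an invariant subspace.

Both $\pi\circ b$ and projection to $\Theta$ reduce the $X$-marginal of $V$. They therefore differ by some $k_0\in K$. After composing $b$ with $k_0^{-1}$ and conjugating $s$ accordingly, we have $\pi b(u,a)=a$. Conditions 1 and 2 now follow from the strict form of (5).

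*Sufficiency.* Choose a Borel map $\tau:\Theta\to K$ such that $c(a)=\tau(a)^{-1}a$ is constant on orbits. Draw a position $\tilde a\in\tilde\Theta$, and put
$$a=\pi(\tilde a),\qquad \tilde c=s(\tau(a))^{-1}\tilde a .$$
The element $\tau(ka)^{-1}k\tau(a)$ fixes $c(a)$. By condition 2, its image under $s$ fixes $\tilde c$. Hence $\tilde c$ is unchanged when $\tilde a$ is replaced by $s(k)\tilde a$, and so $(ka,\tilde c)\overset d=(a,\tilde c)$.

Bloem-Reddy and Teh (2020, Thm. 7) show that an invariant output under a compact group is a function of a maximal invariant and independent uniform noise. So $\tilde c=b_0(u,c(a))$. Define
$$b(u,a)=s(\tau(a))\,b_0(u,c(a)).$$
This map samples $\tilde a$ given $a$. Condition 2 again shows that it satisfies (5).

Set $\tilde\theta_i=b(\eta_{\{i\}},\theta_i)$. Then $(X,\tilde\theta)$ has the law prescribed by the joint model. By (5), the measure $\tilde W(\tilde\theta_i,\tilde\theta_j)$ is a $K$-invariant function of $\theta$ for almost every $\eta$. Lemma 8 makes it a function of $(\eta,X)$.

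For each pair with $\eta_{\{i\}}<\eta_{\{j\}}$, use $\eta_{\{i,j\}}$ to draw $(Y_{ij},Y_{ji})$ from this measure conditioned on $(X_{ij},X_{ji})$. The result is an equivariant function of $(\eta,X)$ with the required joint law. ∎

## Appendix D. Proofs for Section 6

For a vertex set $A$ with infinite complement, let $X^A$ be the array on the complement with entries $X^A_{\mathbf i}=X|_{A\cup\mathbf i}$. A fixed finite set avoids $m$ random anchors with probability tending to one. So the limit law of an anchored network is that of an ordinary network applied to $X^A$, with $|A|=m$.

### D.1. Proof of Theorem 11

*Part 1.* Each finitely supported permutation commutes with $f_n$ for all large $n$, and hence with the limit.

*Part 2.* We show by induction on the layers that every feature converges in $L^1$. Continuous layers preserve convergence, since the features are bounded.

For a pooling layer, the limiting features $h_{\mathbf ij}$ with $j\notin\mathbf i$ are i.i.d. given $(\xi|_{\mathbf i},\eta|_{\mathbf i})$. By symmetry, their $L^1$ approximation errors at size $n$ do not depend on $j$. The average therefore converges to $\mathbb E[h_{\mathbf ij}\mid\mathcal I_{\mathbf i}(X,\eta)]$.

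Conversely, let $Y$ be given by (1). Approximate $Y_{\mathbf i}$ in $L^1$ by a continuous function of $(\eta,X)$ restricted to a longer tuple, and average over the added indices. The limit is the conditional expectation of that function given $\mathcal I_{\mathbf i}(X,\eta)$, which is at least as close to $Y_{\mathbf i}$. The last assertion of part 2 now follows from Theorem 6.

*Part 3.* We condition on an infinite set of vertices, as in Aldous (1981). Let $A$ be infinite with infinite complement. Then $X^A$ is represented by the variables $(\xi_{J\cup C})_{C\subset A}$, where $C$ ranges over finite sets.

The averages in the proof of Lemma 2 can be taken over vertices of $A$. So $\mathcal I_T\subseteq\sigma(X|_{A\cup T})$ for every finite $T$. Together with martingale convergence, this gives
$$\mathcal I_S(X^A)=\bigvee_{C\subset A}\mathcal I_{S\cup C}=\sigma(X|_{A\cup S}).$$

Let $g$ be bounded and measurable for this $\sigma$-field. Apply Lemma 3 to the subarray on $A\cup S$. It shows that $E_Sg$ is measurable for the join of the $\mathcal I_T$ with $T\subset A\cup S$ and $T\not\supseteq S$. That join lies in $\mathcal I_{<S}(X^A)$. By Lemma 3 applied to $X^A$, this array satisfies condition 3 of Theorem 6.

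Every output on the complement of $A$ therefore has the form $Y_{\mathbf i}=y(X|_{A\cup\mathbf i},\eta|_{\mathbf i})$. Approximate $y$ in $L^1$ by a continuous function that uses finitely many vertices of $A$. ∎

### D.2. Proof of Proposition 12

Let $|A|=m$ with $1,2\notin A$, and let $H$ be the stabilizer of $\theta_A=(\theta_a)_{a\in A}$.

*Sufficiency.* If $H$ is almost surely trivial, there is a measurable map $\tau$ with $\tau(k\theta_A)=k\tau(\theta_A)$. Draw a Haar element $\kappa$ from the global noise, and set
$$\hat\theta_i=\kappa\,\tau(\theta_A)^{-1}\theta_i .$$
By Lemma 8, this is an equivariant function of $X^A$ and $\kappa$. Moreover, $(X,\hat\theta)\overset d=(X,\theta)$. The input $(X,\theta)$ has trivial group, so every output is representable from it by Theorem 6. Part 2 of Theorem 11, applied to $X^A$, completes the argument.

*Necessity.* Let $\hat\theta$ be a vertex output that is representable from $X^A$. Given $(\xi|_A,\eta_\emptyset)$, the pairs $(\theta_i,\hat\theta_i)$ with $i\notin A$ are i.i.d.

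Let $L$ be the law of $\hat\theta_1$ given $(\xi|_A,\eta_\emptyset,\xi_{\{1\}})$. It is obtained by integrating out $\eta_{\{1\}}$ and applying $E_{\{a,1\}}$ for each $a\in A$. By Lemma 3, $L$ is a function of $(X,\eta_\emptyset)$.

The law of $X$ given $(\xi|_A,\xi^1)$ depends on the vertices outside $A$ only through their positions. It is unchanged when an element of $H$ moves all those positions. So $L$ depends on $\xi_{\{1\}}$ only through $\theta_1$, and is $H$-invariant in that argument.

Draw $h$ from Haar measure on $H$, independently of everything else given $\theta_A$. We have shown that
$$(\theta_1,\theta_2,\hat\theta_1,\hat\theta_2)\overset d=(h\theta_1,\theta_2,\hat\theta_1,\hat\theta_2).\tag{6}$$

Suppose that such outputs approximate the output $\theta$, with $\Theta$ embedded in a cube. Pass to a subsequential limit of the joint laws of $(X,\theta,h,\hat\theta)$. Identity (6) persists.

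In the limit, (4) gives $W(\hat\theta_1,\hat\theta_2)=W(\theta_1,\theta_2)$, since both sides equal the same function of the input outside $A$. Then (6) gives $W(h\theta_1,\theta_2)=W(\theta_1,\theta_2)$ almost surely. The model is reduced and $h$ is independent of $(\theta_1,\theta_2)$, so $h$ is the identity almost surely. Hence $H$ is trivial. ∎
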